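# CONVEX SOLUTION SETS FOR WHICH POINTWISE METRIC REGULARITY IMPLIES A GLOBAL ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower semicontinuous (l.s.c.) convex inequality that is metrically regular at each of its solutions has a global error bound if its solution set is compact. The closed convex subsets of a Banach space that can replace compact sets in this statement are characterized. A set with nonempty interior qualifies if and only if one ball meets all its supporting hyperplanes and the parts of its boundary facing any sequence of exterior points cluster. The second condition holds exactly when every pointwise regular convex inequality with that solution set can be altered on the set so as to satisfy the Slater condition. In $R^n$ it says that one ball meets the face of every tangent hyperplane, and in $R^3$ this yields a qualifying set that is not the sum of a compact set and a convex cone. For strictly convex bodies in dimension at least two, compactness is proved to be necessary. In contrast, every infinite-dimensional Banach space contains a bounded qualifying body for which regularity on a compact subset never suffices.

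**AMS subject classifications.** 90C31, 90C25, 52A07, 46B20

**Key words.** convex inequalities, error bounds, metric regularity, Slater condition, tangent faces

## 1. Introduction.

Let $S$ be a nonempty closed convex subset of a real Banach space $X$, and let $d_S$ be its distance function. Denote by $\mathcal F(S)$ the family of l.s.c. convex functions $f:X\to(-\infty,+\infty]$ such that

$$S=\{x\in X: f(x)\le 0\}.$$

Several l.s.c. convex inequalities and a closed convex abstract constraint are covered by taking a maximum and adding an indicator function. Write $f_+=\max\{f,0\}$. A function $f\in\mathcal F(S)$ has a *global error bound* if, for some $\mu>0$,

$$d_S(x)\le\mu f_+(x)\tag{1.1}$$

for all $x\in X$. As in Wu and Ye [16], it is *(metrically) regular at* $z\in S$ if (1.1) holds for some $\mu>0$ and all $x$ near $z$. This property is now often called metric subregularity. We call $f$ *pointwise regular* if it is regular at every $z\in S$, with the constant and the neighborhood depending on $z$.

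Wu and Ye [16, Theorem 5.2(iii)], extending Deng [4, Corollary 4], proved that if $S$ is compact, then every pointwise regular $f\in\mathcal F(S)$ has a global error bound. The extra hypothesis concerns the solution set alone. We ask for exactly which sets $S$ the conclusion is true.

Related results are of three kinds. The first restricts the function. Hoffman [7] treated linear systems, while Li [11] and Ngai and Théra [12] derived global error bounds from local conditions for convex quadratic systems. The second assumes the Slater condition together with boundedness or a condition at infinity; see Robinson [14], Deng [4], and Klatte and Li [9]. The third, which is closest to this paper, reduces a global error bound to local conditions holding with *one common constant*; see Lewis and Pang [10]. Burke and Deng [2] and Zheng and Ng [17, 18] showed that such conditions need only be checked on a subset that generates $S$ together with its recession cone. It follows that compact sets can be replaced by *Motzkin decomposable* sets [5], that is, sums of a compact convex set and a closed convex cone. We regard that case as known. The recent local-to-global result of Han [6, Theorem 3.3] also rests on compactness. We know of no earlier necessary condition on $S$.

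It turns out that Motzkin decomposability is not the answer, even in $R^3$. For a set with nonempty interior, the passage from local to global is possible only by way of the Slater condition. Every pointwise regular inequality must agree outside $S$ with one that has a Slater point, and a Slater point must force a global error bound. Each of these two requirements is equivalent to a geometric property of $S$.

Section 2 gives a criterion for arbitrary closed convex sets. Section 3 derives the two geometric conditions for sets with interior, and section 4 makes the answer explicit for all closed convex sets in $R^n$. In section 5 we show that compactness is necessary for strictly convex bodies in dimension at least two, and that in infinite dimensions the property need not come from any compact subset of $S$.

We write $B$ and $\overline B$ for the open and closed unit balls, $\operatorname{bd}S$ for the boundary of $S$, and $\sigma(\xi)=\sup_{z\in S}\langle\xi,z\rangle$ for its support function. The set of unit normals at $z\in S$ is

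$$N(z):=\{\xi\in X^*:\|\xi\|_*=1,\ \langle\xi,z\rangle=\sigma(\xi)\}.$$

A *supporting hyperplane* is a set $\{x:\langle\xi,x-z\rangle=0\}$ with $z\in S$ and $\xi\in N(z)$. A *body* is a closed convex set, other than $X$, with nonempty interior. It may be unbounded.

## 2. A criterion for a general solution set.

We first name the property under study and the sets that govern it.

DEFINITION 2.1. *A subset $K$ of $S$ is a* test set *if every $f\in\mathcal F(S)$ that is regular at each point of $K$ has a global error bound. The set $S$ has the* local-to-global property *if $S$ itself is a test set. For $x\notin S$ and $\theta\ge0$, put*

$$V(x,\theta):=\{z\in S:\langle\xi,x-z\rangle>\theta\,d_S(x)\text{ for some }\xi\in N(z)\}.$$

*The set $V(x):=V(x,0)$ is the* front *of $S$ facing $x$.*

For a polyhedral body in $R^n$, the front $V(x)$ is the union of the facets whose inequalities $x$ violates.

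A sequence of sets $A_n\subseteq S$ *clusters* if there is a point each of whose neighborhoods meets $A_n$ for infinitely many $n$. An *exhaustion* of $S$ is a nondecreasing sequence $(U_k)$ of relatively open subsets with union $S$. Observe that

$$(A_n)\text{ does not cluster}\iff\text{some exhaustion satisfies }U_n\cap A_n=\emptyset\text{ for all }n.\tag{2.1}$$

For the forward implication take $U_k=S\setminus\operatorname{cl}\bigcup_{n\ge k}A_n$. For the converse, note that $U_k$ misses $A_n$ whenever $n\ge k$.

For $U\subseteq S$ define

$$g_U(x):=\sup\big(\{0\}\cup\{\langle\xi,x-z\rangle:z\in U,\ \xi\in N(z)\}\big).$$

This function is convex and Lipschitz of rank 1, and $0\le g_U\le d_S$. The next lemma is a form of the familiar description of error bounds by normal cones (compare [2, 10]).

LEMMA 2.2. (i) *If $z_0\in S$ and $S\cap(z_0+\delta B)\subseteq U\subseteq S$, then $g_U=d_S$ on $z_0+(\delta/2)B$. In particular, $g_S=d_S$ on $X$.*

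(ii) *If $f\in\mathcal F(S)$ satisfies* (1.1) *near each point of $U\subseteq S$ with the same $\mu$, then $g_U\le\mu f_+$ on $X$.*

*Proof.* (i) Let $x\notin S$ with $\|x-z_0\|<\delta/2$, and put $d=d_S(x)<\delta/2$. By separation there is a unit functional $\xi$ with $\langle\xi,x\rangle-\sigma(\xi)=d$. Given $0<\epsilon<1$, choose $y\in S$ with $\|x-y\|\le d+\epsilon^2$. Then $\langle\xi,y\rangle\ge\sigma(\xi)-\epsilon^2$. By the Brøndsted–Rockafellar theorem [1], this inequality implies that there are $z\in S$ and $\zeta\in X^*$ with

$$\|z-y\|\le\epsilon,\qquad\|\zeta-\xi\|_*\le\epsilon,\qquad\langle\zeta,z\rangle=\sigma(\zeta).$$

Since $\|x-z\|\le d+2\epsilon$, we have $z\in U$ for small $\epsilon$, and

$$(1+\epsilon)g_U(x)\ge\langle\zeta,x-z\rangle\ge d-\epsilon(d+2\epsilon).$$

Now let $\epsilon\to0$.

(ii) Let $z\in U$, $\xi\in N(z)$, and $x\in X$. The function $f_+$ is convex and vanishes at $z$. Hence, for small $t>0$,

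$$t\langle\xi,x-z\rangle\le d_S(z+t(x-z))\le\mu f_+(z+t(x-z))\le\mu tf_+(x).\qquad\square$$

LEMMA 2.3. (i) *If $f\in\mathcal F(S)$ is pointwise regular, there is an exhaustion with $g_{U_k}\le kf_+$ for all $k$.*

(ii) *If $(U_k)$ is an exhaustion and $0<a_k\le1$, then $f:=\sup_k a_kg_{U_k}$ is a Lipschitz, pointwise regular member of $\mathcal F(S)$.*

*Proof.* For (i), let $U_k$ be the set of points of $S$ near which $d_S\le kf_+$, and apply Lemma 2.2(ii).

In (ii), $f$ is convex, Lipschitz of rank 1, and zero on $S$. It is positive outside $S$ because $\sup_kg_{U_k}=g_S=d_S$. By Lemma 2.2(i), $f\ge a_kd_S$ near each point of $U_k$. $\square$

THEOREM 2.4. *For a nonempty closed convex subset $S$ of a Banach space, the following are equivalent:*

(a) *$S$ has the local-to-global property.*

(b) *Every Lipschitz, pointwise regular $f\in\mathcal F(S)$ has a global error bound.*

(c) *The sets $V(x_n,\theta_n)$ cluster whenever $x_n\notin S$ and $0<\theta_n\to0$.*

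(d) *For every exhaustion there are $k$ and $c>0$ such that $g_{U_k}\ge c\,d_S$ on $X$.*

*Proof.* The implication (a) $\Rightarrow$ (b) is trivial, and (d) $\Rightarrow$ (a) follows from Lemma 2.3(i).

(b) $\Rightarrow$ (c): Suppose that the sets $V(x_n,\theta_n)$ do not cluster. By (2.1) there is an exhaustion with $g_{U_k}(x_n)\le\theta_nd_S(x_n)$ for $k\le n$. The function $f=\sup_kk^{-1}g_{U_k}$ then satisfies

$$f(x_n)\le\max\{\theta_n,n^{-1}\}\,d_S(x_n).$$

In view of Lemma 2.3(ii), this contradicts (b).

(c) $\Rightarrow$ (d): If (d) fails for $(U_k)$, choose $x_n$ with $g_{U_n}(x_n)<n^{-1}d_S(x_n)$. Then $x_n\notin S$ and $V(x_n,n^{-1})$ misses $U_n$. By (2.1), (c) fails. $\square$

*Remark* 2.1. Let $S=K+C$ with $K$ compact and $C$ a closed convex cone. If $\xi\in N(y+v)$ with $y\in K$ and $v\in C$, then $\langle\xi,v\rangle=0$, since both $y$ and $y+2v$ lie in $S$. Thus $\xi\in N(y)$. For $\theta<1$ the set $V(x,\theta)$ is nonempty by Lemma 2.2(i), so it meets $K$, and (c) holds. This recovers, in Banach spaces, [16, Theorem 5.2(iii)] and its extension to Motzkin decomposable sets.

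## 3. Solution sets with interior and the Slater condition.

For a body $S$, the quantitative condition in Theorem 2.4(c) splits into two qualitative ones:

(H) *Some ball meets every supporting hyperplane of $S$.*

(V) *The fronts $V(x_n)$ cluster for every sequence $(x_n)$ in $X\setminus S$.*

Both are invariant under translation, so in this section we assume that $r\overline B\subseteq S$ for some $r>0$. Put

$$\gamma(x):=\inf\{\lambda>0:x\in\lambda S\},\qquad q:=(\gamma-1)_+.$$

The gauge $\gamma$ is sublinear and Lipschitz, $S=\{\gamma\le1\}$, and $\operatorname{bd}S=\{\gamma=1\}$. A functional that is at most 1 on $S$ is at most $\gamma$ on $X$. Since $x/\gamma(x)\in S$ for $x\notin S$,

$$d_S(x)\le\|x\|\,q(x)\quad\forall x\in X.\tag{3.1}$$

We say that $f\in\mathcal F(S)$ has a *hidden Slater point* if some $\tilde f\in\mathcal F(S)$ agrees with $f$ outside $S$ and satisfies $\tilde f(0)<0$.

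LEMMA 3.1. *A function $f\in\mathcal F(S)$ has a hidden Slater point if and only if $f_+\ge cq$ for some $c>0$.*

*Proof.* Necessity is Robinson's argument [14]. Let $\tilde f(0)=-c<0$ and $x\notin S$. For $1/\gamma(x)<t<1$ we have $tx\notin S$, so

$$0<\tilde f(tx)\le tf(x)-(1-t)c.$$

Letting $t\downarrow1/\gamma(x)$ gives $f(x)\ge cq(x)$.

Conversely, let $f_+\ge cq$. Define $\tilde f$ as the supremum of all continuous affine functions $\ell\le f_+$ with $\ell(0)\le-c$. Then $\tilde f$ is l.s.c. and convex, $-c\le\tilde f\le f_+$, and $\tilde f(0)=-c$. It remains to show that $\tilde f(x)>a$ whenever $x\notin S$ and $0<a<f(x)$.

Since $f_+$ is l.s.c. and convex, there is $\ell=\langle\xi,\cdot\rangle-\beta\le f_+$ with $\ell(x)>a$. As $\ell\le0$ on $S$, we have $\xi\ne0$ and $\beta\ge\sigma(\xi)>0$. If $\beta\ge c$, then $\ell$ is admissible in the definition of $\tilde f$. If $\beta<c$, then

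$$(c/\beta)\ell=c(\langle\xi/\beta,\cdot\rangle-1)\le c(\gamma-1)\le f_+.$$

So $(c/\beta)\ell$ is admissible, and its value at $x$ exceeds $a$. $\square$

LEMMA 3.2. *If $U\subseteq S$ meets every front, then $g_U\ge rq$.*

*Proof.* Let $x\notin S$ and $1/\gamma(x)<t<1$. Since $U$ meets $V(tx)$, there are $z\in U$ and $\xi\in N(z)$ with $t\langle\xi,x\rangle>\sigma(\xi)\ge r$. Hence

$$g_U(x)\ge\langle\xi,x\rangle-\sigma(\xi)>(t^{-1}-1)r.$$

Let $t\downarrow1/\gamma(x)$. $\square$

These lemmas lead to a dichotomy. Either pointwise regularity always produces a Slater point, or it guarantees no global lower estimate of any prescribed form.

THEOREM 3.3. *For a body $S$ with the origin in its interior, the following are equivalent:*

(a) *Condition* (V) *holds.*

(b) *Every pointwise regular $f\in\mathcal F(S)$ has a hidden Slater point.*

(c) *For every pointwise regular $f\in\mathcal F(S)$ there is $\mu>0$ such that $d_S(x)\le\mu\|x\|f_+(x)$ for all $x\in X$.*

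(d) *There is a function $\rho:X\setminus S\to(0,+\infty)$ such that $\inf_{X\setminus S}f/\rho>0$ for every Lipschitz, pointwise regular $f\in\mathcal F(S)$.*

*Proof.* (a) $\Rightarrow$ (b): Take the exhaustion in Lemma 2.3(i). By (V) and (2.1), some $U_k$ meets every front. Lemma 3.2 gives $kf_+\ge g_{U_k}\ge rq$, and Lemma 3.1 applies.

The implication (b) $\Rightarrow$ (c) follows from Lemma 3.1 and (3.1). For (c) $\Rightarrow$ (d), take $\rho(x)=d_S(x)/\|x\|$.

(d) $\Rightarrow$ (a): Suppose that the fronts $V(x_n)$ do not cluster. By (2.1) there is an exhaustion with $g_{U_k}(x_n)=0$ for $k\le n$. Choose $1\ge a_1\ge a_2\ge\dots>0$ with $a_nd_S(x_n)\le\rho(x_n)/n$. The function $f=\sup_ka_kg_{U_k}$ of Lemma 2.3(ii) satisfies

$$f(x_n)\le a_nd_S(x_n)\le\rho(x_n)/n,$$

contrary to (d). $\square$

THEOREM 3.4. *A body in a Banach space has the local-to-global property if and only if it satisfies* (H) *and* (V).

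*Proof.* The distance from the origin to the supporting hyperplane with unit normal $\xi$ is $\sigma(\xi)$. Thus (H) means that, for some $M>0$,

$$\sigma(\xi)\le M\quad\forall z\in S,\ \forall\xi\in N(z).\tag{3.2}$$

We claim that (3.2) is equivalent to $d_S\le Mq$. If (3.2) holds and $\xi\in N(z)$, then

$$\langle\xi,x-z\rangle\le\sigma(\xi)(\gamma(x)-1)\le Mq(x),$$

so $d_S=g_S\le Mq$. Conversely, if $d_S\le Mq$ and $\xi\in N(z)$, then $\gamma(z)=1$ and

$$\sigma(\xi)=\langle\xi,2z-z\rangle\le d_S(2z)\le Mq(2z)=M.$$

Now assume (H) and (V), and let $f\in\mathcal F(S)$ be pointwise regular. Theorem 3.3 and Lemma 3.1 give $f_+\ge cq\ge(c/M)d_S$ for some $c>0$.

Conversely, assume the local-to-global property. By (3.1), $q$ is pointwise regular, so it has a global error bound and (H) holds. Statement (d) of Theorem 3.3 holds with $\rho=d_S$, which gives (V). $\square$

*Remark* 3.1. By this proof and Lemma 3.1, (H) holds exactly when every $f\in\mathcal F(S)$ with $f(0)<0$ has a global error bound (for necessity take $f=\gamma-1$). That half is close to Robinson [14]. The main point is that (V) supplies a Slater point which was not assumed, and that no other mechanism is available.

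The interior cannot be omitted from Theorem 3.4 in infinite dimensions.

*Example* 3.1. On $c_0\times c_0$ with the maximum norm, let

$$f(u,v)=\sup_k k^{-1}(|u_k|+k|v_k|-1)_+,\qquad S=\{f\le0\}.$$

The set $S$ is bounded, so (H) holds. If $(u,v)$ violates the $k$th constraint, its front contains one of the points $(0,\pm e_k/k)$, where $e_k$ is the $k$th unit vector. These points lie in a compact set, so (V) holds.

Each point of $S$ has a neighborhood on which $|u_k|<1$ for all $k$ beyond some $k_0\ge1$. There we can reach $S$ by shrinking $v_k$ by at most $f(u,v)$ for $k>k_0$, and $u_k,v_k$ by at most $k_0f(u,v)$ for $k\le k_0$. Hence $f$ is pointwise regular. It has no global error bound, since $f(2e_k,0)=1/k$ and $d_S(2e_k,0)=1$.

## 4. Solution sets in $R^n$.

A boundary point $z$ of a body $S\subseteq R^n$ is *smooth* if only one supporting hyperplane passes through it. That hyperplane is called *tangent*, and we call its intersection with $S$ a *tangent face*. For a set with empty interior, supporting hyperplanes and tangent faces are understood in this section relative to the affine hull. We use the Euclidean norm.

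THEOREM 4.1. *A nonempty closed convex set $S\subseteq R^n$ has the local-to-global property if and only if some ball meets every supporting hyperplane and every tangent face of $S$.*

*Proof.* First let $S$ be a body with the origin in its interior. By Theorem 3.4, we must show that (V) holds if and only if some ball meets every tangent face.

A body in $R^n$ is the intersection of the closed half-spaces that contain it and are bounded by its tangent hyperplanes [15, Theorem 18.8]. Hence every front contains a tangent face. If one ball meets all tangent faces, then one compact set meets all fronts, and (V) follows.

Conversely, suppose that for each $k$ some tangent face $F$ misses $k\overline B$. Let $z$ be a smooth point defining $F$, with $N(z)=\{\xi\}$. We claim that $V((1+t)z)$ misses $k\overline B$ for small $t>0$. Otherwise there are $t_j\downarrow0$, $y_j\in S\cap k\overline B$, and $\zeta_j\in N(y_j)$ with

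$$\langle\zeta_j,(1+t_j)z-y_j\rangle>0.$$

Along a subsequence, $y_j\to y$ and $\zeta_j\to\zeta\in N(y)$, with $\langle\zeta,z-y\rangle\ge0$. Then $\zeta\in N(z)$, so $\zeta=\xi$ and $y\in F\cap k\overline B$, a contradiction. Thus for each $k$ some front misses $k\overline B$, and (V) fails.

In general, translate $S$ so that its affine hull is a subspace $L$. The theorem holds in $L$, trivially so if $S=L$. It remains to show that the local-to-global property is the same in $L$ and in $R^n$. It passes from $R^n$ to $L$ on extending functions by $+\infty$ outside $L$.

For the converse, write $x=u+v$ with $u\in L$ and $v\in L^\perp$, and let $g^L_U$ be the function $g_U$ computed in $L$. Normals in $L$ remain normals in $R^n$, and every unit vector of $L^\perp$ is normal at every point of $S$. So for nonempty $U$,

$$g_U(x)\ge\max\{g_U^L(u),\|v\|\},\qquad d_S(x)\le d_S(u)+\|v\|.$$

Therefore statement (d) of Theorem 2.4 passes from $L$ to $R^n$. $\square$

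*Remark* 4.1. For a Motzkin decomposable set, one ball meets *every* exposed face, by Remark 2.1. Theorem 4.1 allows the other exposed faces to escape to infinity, provided that the tangent faces and the supporting hyperplanes do not. The next example shows that this happens.

*Example* 4.1. Let

$$S=\{(a,b,c)\in R^3:\sqrt{a^2+b^2}\le c,\ a\le1\}.$$

A hyperplane supporting $S$ at a point with $a<1$ supports the circular cone, and so contains the origin. At a smooth point with $a=1$, the tangent hyperplane is $\{a=1\}$. Thus every tangent face contains $0$ or $(1,0,1)$.

The cone $C=S\cap\{a\le0\}$ satisfies $C\subseteq S\subseteq C+\overline B$, as one sees by replacing a positive $a$ with $0$. Hence $0\le\sigma(\xi)\le1$ for every unit normal $\xi$. By Theorem 4.1, $S$ has the local-to-global property.

However, $S$ is not Motzkin decomposable. The extreme points of such a set lie in its compact summand, whereas all the points $(1,b,\sqrt{1+b^2})$ are extreme in $S$.

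*Example* 4.2. Conditions (H) and (V) are independent. The set

$$\{(a,b,c)\in R^3:b^2\le ac,\ 0\le a\le1,\ c\ge0\}$$

is again a cone cut by $\{a\le1\}$. Its tangent faces contain $0$ or $(1,0,0)$, so (V) holds. The plane $2mb-c=m^2$ supports it at $(1,m,m^2)$ and lies at distance $m^2/\sqrt{1+4m^2}$ from the origin, so (H) fails.

The set $\{(a,b)\in R^2:a>0,\ ab\ge1\}$ satisfies (H), since its tangent lines pass within $\sqrt2$ of the origin. It fails (V), since each boundary point is a tangent face.

## 5. The role of compactness.

A bounded body always satisfies (H), so only (V) is at issue. It can hold without compactness.

*Example* 5.1. Let $S$ be the closed unit ball of $C(T)$, with $T$ a nonempty compact Hausdorff space. If $x\notin S$, then $|x(t)|>1$ for some $t$, so $V(x)$ contains one of the constant functions $\pm1$. Here $q=d_S$, and Lemmas 2.2(ii) and 3.2 show that these two points form a test set. The same holds for $\pm e_1$ in the ball of $\ell_1$, because every vector is normed by a sequence of signs. The ball of $c_0$ fails (V), since $V(2e_n)\subseteq\{z:z_n=1\}$.

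The positive examples have many segments in their boundaries. A body is *strictly convex* if its boundary contains no nontrivial segment. For such bodies the theorem of Wu and Ye has a converse, with no assumption of boundedness, separability, or reflexivity.

THEOREM 5.1. *Let $S$ be a strictly convex body in a Banach space $X$ of dimension at least two. Then the local-to-global property, condition* (V), *and compactness of $S$ are equivalent. In particular, all three fail if $X$ is infinite-dimensional.*

*Proof.* By Remark 2.1 and Theorem 3.4, it suffices to show that (V) implies compactness. Let the origin be interior to $S$. For $y,z\in\operatorname{bd}S$, put

$$J(y):=\{p\in X^*:\langle p,y\rangle=\sigma(p)=1\},$$

$$D(y,z):=\inf_{p\in J(y)}(1-\langle p,z\rangle),\qquad\Delta(y,z):=2-\gamma(y+z).$$

Fronts lie in $\operatorname{bd}S$, and $y\in V(w)$ if and only if $\langle p,w\rangle>1$ for some $p\in J(y)$. Since $p\le\gamma$ for such $p$, we have $0\le\Delta\le D$. The function $\Delta$ is continuous. By strict convexity, $\Delta(y,z)=0$ only if $y=z$.

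*Step* 1. We show that for each $z\in\operatorname{bd}S$ and $\epsilon>0$ there is $\eta(z,\epsilon)>0$ such that, for $x\in\operatorname{bd}S$,

$$D(x,z)<\eta(z,\epsilon)\ \Longrightarrow\ \inf\{D(y,x):y\in\operatorname{bd}S,\ \|y-z\|<\epsilon\}=0.\tag{5.1}$$

If not, there are $x_n\in\operatorname{bd}S$, $p_n\in J(x_n)$, and $\theta_n>0$ such that $\langle p_n,z\rangle>1-1/n$ and

$$D(y,x_n)\ge\theta_n\quad\forall y\in\operatorname{bd}S\text{ with }\|y-z\|<\epsilon.\tag{5.2}$$

Set

$$w_n:=\frac{x_n+\theta_nz}{1+\theta_n(1-1/n)}.$$

Then $\langle p_n,w_n\rangle>1$, so $w_n\notin S$. Let $y\in V(w_n)$, and take $p\in J(y)$ with $\langle p,w_n\rangle>1$. This inequality reads

$$(1-\langle p,x_n\rangle)+\theta_n(1-\langle p,z\rangle)<\theta_n/n.$$

Both terms on the left are nonnegative. The first gives $D(y,x_n)<\theta_n$, so $\|y-z\|\ge\epsilon$ by (5.2). The second gives $\Delta(y,z)<1/n$. By (V), the fronts $V(w_n)$ cluster at some $\bar y\in\operatorname{bd}S$. Then $\|\bar y-z\|\ge\epsilon$ and $\Delta(\bar y,z)=0$, which is impossible. This proves (5.1). We may assume that $\eta(z,\epsilon)\le\min\{\epsilon,1/2\}$.

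*Step* 2. We show that, for $x,z\in\operatorname{bd}S$,

$$D(x,z)<\eta(z,\epsilon)\ \Longrightarrow\ \|x-z\|\le2\epsilon.\tag{5.3}$$

Starting from $y_0=z$ and $y_1=x$, we construct points of $\operatorname{bd}S$ such that, for all $k\ge0$,

$$D(y_{k+1},y_k)<\eta(y_k,2^{-k}\epsilon),\qquad\|y_{k+2}-y_k\|<2^{-k}\epsilon.$$

The first inequality holds for $k=0$. If it holds for $k$, then (5.1), applied to $(y_{k+1},y_k)$, provides $y_{k+2}$ within $2^{-k}\epsilon$ of $y_k$ with $D(y_{k+2},y_{k+1})<\eta(y_{k+1},2^{-k-1}\epsilon)$. This continues the construction.

By completeness, $y_{2k}\to a$ and $y_{2k+1}\to b$ for some $a,b\in\operatorname{bd}S$, and

$$\|z-a\|+\|x-b\|\le\sum_{k\ge0}2^{-k}\epsilon=2\epsilon.$$

Since $\Delta(y_{k+1},y_k)\le2^{-k}\epsilon$, we get $\Delta(a,b)=0$. Thus $a=b$, and (5.3) follows.

*Step* 3. The point $w=z/(1-\eta(z,\epsilon))$ lies outside $S$, and every $y\in V(w)$ satisfies $D(y,z)<\eta(z,\epsilon)$. By (5.3), $V(w)\subseteq z+2\epsilon\overline B$. So for any sequence $(z_n)$ in $\operatorname{bd}S$ there are fronts contained in $z_n+n^{-1}\overline B$. These fronts cluster, and hence $(z_n)$ has a convergent subsequence. Therefore $\operatorname{bd}S$ is compact.

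The complement of a ball containing $\operatorname{bd}S$ is connected, as $\dim X\ge2$. It therefore lies either in $S$ or outside $S$. The first case would give $S=X$ by convexity. Thus $S$ is bounded, and $S=[0,1]\cdot\operatorname{bd}S$ is compact. $\square$

*Remark* 5.1. The alternating approximation in Step 2 is modeled on proofs of closed graph theorems for nearly continuous maps; see Byczkowski and Pol [3].

In Example 5.1 the set is not compact, but it has a compact test set. One may suspect that this is always the reason for the local-to-global property. We show that this is so only in finite dimensions.

We use the Josefson–Nissenzweig theorem [8, 13]: the dual of every infinite-dimensional Banach space contains a weak\* null sequence of unit vectors. The following consequence is standard, and we include its proof.

LEMMA 5.2. *In an infinite-dimensional Banach space $Y$ there are $e_j\in Y$ and $\eta_j\in Y^*$ such that $\|e_j\|\le3$, $\|\eta_j\|_*\le2$, $\langle\eta_i,e_j\rangle=\delta_{ij}$, and $(\eta_j)$ is weak\* null.*

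*Proof.* Let $(\phi_m)$ be a weak\* null sequence of unit vectors. Suppose that the terms with $i<j$ have been chosen. Put $Qy=\sum_{i<j}\langle\eta_i,y\rangle e_i$ and $E=\operatorname{span}\{\eta_i:i<j\}$. Then $\|\phi_m\circ Q\|_*\to0$.

Moreover, $d_E(\phi_m)>1/3$ for large $m$. Otherwise, along a subsequence, there would be $\psi_m\in E$ with $\|\phi_m-\psi_m\|_*\le1/3$ and $\psi_m\to\psi$. This gives $\|\psi\|_*\ge2/3$, while weak\* lower semicontinuity of the norm gives $\|\psi\|_*\le1/3$.

Now $d_E(\phi_m)$ is the norm of $\phi_m$ on $\bigcap_{i<j}\ker\eta_i$. So we can choose $m\ge j$ with $\|\phi_m\circ Q\|_*<1/j$, and $e_j$ in that subspace with $\|e_j\|\le3$ and $\langle\phi_m,e_j\rangle=1$. Take $\eta_j=\phi_m-\phi_m\circ Q$. $\square$

THEOREM 5.3. (i) *In $R^n$, every nonempty closed convex set with the local-to-global property has a compact test set.*

(ii) *Every infinite-dimensional Banach space contains a bounded body that has the local-to-global property but no compact test set.*

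*Proof.* (i) Apply Theorem 2.4(d) with $U_k=S\cap kB$. We obtain a compact set $K\subseteq S$ with $g_K\ge c\,d_S$. If $f$ is regular at each point of $K$, then one constant $\mu$ serves at all these points, by compactness. Lemma 2.2(ii) gives $c\,d_S\le\mu f_+$.

(ii) The assertion is invariant under isomorphism, so let the space be $R\times Y$. Relabel the system of Lemma 5.2 as two disjoint families $(e_n,\eta_n)$ and $(e_{nm},\eta_{nm})$, with $n,m\ge1$. Define

$$a_{nm}(y):=\langle\eta_{nm},y\rangle+\frac{\langle\eta_n,y\rangle-1}{n},$$

$$S:=\{(t,y):t\ge0,\ t+\|y\|\le3,\ t\ge a_{nm}(y)\ \ \forall n,m\}.$$

This set is closed, convex, and bounded. Since $a_{nm}(y)\le4\|y\|$, the point $(1,0)$ is interior. By biorthogonality, $S$ contains the points

$$(0,0),\qquad(3,0),\qquad(0,e_n),\qquad(0,e_{nm}/n),$$

and the constraint $t\ge a_{nm}(y)$ is active at the last two.

Let $x=(t,y)\notin S$. If $t<0$, then $(0,0)\in V(x)$. If $t+\|y\|>3$, take a unit functional $\xi$ with $\langle\xi,y\rangle=\|y\|$; then $(1,\xi)$ supports $S$ at $(3,0)$, so $(3,0)\in V(x)$. If $t<a_{nm}(y)$, then $V(x)$ contains both $(0,e_n)$ and $(0,e_{nm}/n)$.

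Given a sequence of exterior points, select one violated constraint for each. Either infinitely many of the fronts share one of the points $(0,0)$, $(3,0)$, $(0,e_n)$, or the selected constraints eventually have indices $(n,m)$ with $n\to\infty$. In the latter case the fronts cluster at $(0,0)$, since $\|e_{nm}/n\|\le3/n$. Hence (V) holds, and $S$ has the local-to-global property by Theorem 3.4.

Finally, let $K\subseteq S$ be compact. A bounded weak\* null sequence tends to zero uniformly on compact sets. So we can choose first $n\ge2$ and then $m$ such that

$$\langle\eta_n,y\rangle\le\frac12,\qquad\langle\eta_{nm},y\rangle<\frac1{2n}\qquad\forall(t,y)\in K.$$

Then $a_{nm}(y)<0\le t$ on $K$. Let $S'$ be obtained from $S$ by dropping this one constraint. The sets $S'$ and $S$ agree near each point of $K$, and hence so do their distance functions. Thus

$$f:=d_{S'}+d_S^2$$

belongs to $\mathcal F(S)$ and is regular at each point of $K$. For $1/n<s\le1$, the point $w_s=(0,se_{nm})$ lies in $S'\setminus S$, and

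$$f(w_s)/d_S(w_s)=d_S(w_s)\to0\quad\text{as }s\downarrow1/n.$$

So $f$ has no global error bound, and $K$ is not a test set. $\square$

*Remark* 5.2. For the body in Theorem 5.3(ii), pointwise regularity always yields a uniform constant. Unlike the cases in Remark 2.1, this cannot be proved by covering a fixed compact subset of $S$ with finitely many neighborhoods of regularity.
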